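# A SHORT PROOF OF THE SYMMETRIC ERROR ESTIMATE FOR DISCONTINUOUS GALERKIN TIME-STEPPING IN OPTIMAL CONTROL OF THE EVOLUTIONARY STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the symmetric error estimate of Chrysafinos and Karatzas for the Stokes velocity tracking problem with unconstrained distributed controls. The discretization is conforming in space and discontinuous Galerkin, of any fixed degree, in time. As in the original theorem, the initial velocity may be rough and the pressures are assumed to be square integrable. One choice of test functions in the coupled error equations gives the $L^2(\mathbf H^1)$ bound, and a second gives the $L^\infty(\mathbf L^2)$ bound. For a penalty parameter $\alpha\le1$ the constant is $\mathcal O(\alpha^{-3/4})$.

**Keywords:** Discontinuous Galerkin Time-Stepping, Stokes Equations, Velocity Tracking, Symmetric Error Estimates.

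**Mathematics Subject Classification:** 65M60, 49J20.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain with boundary $\Gamma$, and let $\nu,\alpha>0$. The velocity tracking problem asks for a control $g$ and a velocity $y$ minimizing

$$J(y,g)=\frac12\int_0^T\|y-y_d\|^2_{\mathbf L^2(\Omega)}\,dt+\frac\alpha2\int_0^T\|g\|^2_{\mathbf L^2(\Omega)}\,dt \tag{1.1}$$

among the solutions of

$$\begin{cases}y_t-\nu\Delta y+\nabla p=f+g,\quad \operatorname{div}y=0&\text{in }(0,T)\times\Omega,\\ y=0\ \text{ on }(0,T)\times\Gamma,\qquad y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.2}$$

Chrysafinos and Karatzas [3] studied discontinuous Galerkin (dG) time-stepping for this problem. Their main result, [3, Theorem 4.8], concerns unconstrained controls, small $\alpha$, and pressures that are square integrable in space and time. In the norm of $W(0,T)=L^\infty(\mathbf L^2)\cap L^2(\mathbf H^1)$, it bounds the errors of the state and the adjoint by

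$$\|\text{error}\|_{W(0,T)}\le C\alpha^{-3/2}\big(\|\text{projection error}\|_{W(0,T)}+\|\text{pressure approximation error}\|_{L^2(L^2)}\big).$$

Our aim is an elementary proof of this estimate, with the same norms and projections and no further hypothesis. Theorem 4.3 below gives it for $0<\alpha\le 1$, with the factor $\alpha^{-3/4}$.

The proof has two ingredients. First, the discrete time derivative in the adjoint equation is the transpose of the one in the state equation. Therefore, once the adjoint is rescaled, all mixed terms cancel when the two error equations are tested with the sum and the difference of the discrete errors. Second, a piecewise polynomial $u$ is bounded at every time by its energy norm and the dual norm of its discrete time derivative. This follows by testing with $u+(t-t^{n-1})u_t$ on one time interval. It is a property of the discrete space alone, so it serves for the state and the adjoint alike.

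The argument needs no auxiliary discrete problem, no error estimate for the uncontrolled equations, and no discrete characteristic function. The same cancellation also gives an $L^2(\mathbf L^2)$ estimate (Theorem 4.5). Control constraints, which are not part of [3, Theorem 4.8], are not treated here.

### 1.1. Related results

The proof in [3] introduces an auxiliary discrete state and adjoint driven by the exact control. Their errors are estimated through [5, Theorems 4.6 and 4.7] and a backward version of those results. Three further estimates compare the auxiliary pair with the discrete optimal pair, and [5] is used once more for the bounds between the nodes. The comparison in [3, Lemma 4.7] carries $\alpha^{-3/2}$ in front of squared norms, so the exponent $3/4$ is already suggested there. Our contribution is the shorter argument, and we do not claim that this exponent is sharp.

The rescaling by $\alpha^{-1/2}$, the weighted norm, and the sum and difference test functions come from the analysis of elliptic optimality systems; see Brenner, Liu and Sung [2]. The closest abstract result is that of Gaspoz, Kreuzer, Veeser and Wollner [7]. They prove quasi-best approximation for conforming discretizations with a constant of order $\alpha^{-1/2}$, and they treat bounded coercive forms in the weighted norm in [7, Remarks 2.5 and 3.3]. For continuous space-time elements, the coupled parabolic system is analyzed directly in [10]. The dG time derivative is not uniformly bounded in the $L^2(\mathbf H^1)$ norm, so the coercive theory does not apply as it stands, and it would not give a bound pointwise in time. We show that the cancellation survives without this boundedness.

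Energy estimates between the nodes have been obtained with the discrete characteristic functions and exponential interpolants of [4, 5], and more recently with weighted and projected test functions; see Gómez [9]. An approach through discrete maximal regularity, with a logarithmic factor, is given in [1]. The test function $(t-t^{n-1})u_t$ that we use instead is a classical device for estimating time derivatives; see [12], [13, Chapter 12] and [11, Theorem 4.2]. Finally, Theorem 4.5 is an analogue, for the optimality system, of the $L^2(\mathbf L^2)$ estimate of Leykekhman and Vexler [11], who also test with the inverse of the discrete Stokes operator.

## 2. Background

### 2.1. Notation

Boldface denotes spaces of vector fields. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$ or $\mathbf L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the pairing of $\mathbf H^{-1}(\Omega)$ with $\mathbf H^1_0(\Omega)$. The divergence free fields in $\mathbf H_0^1(\Omega)$ form the space $\mathbf V(\Omega)$, whose closure in $\mathbf L^2(\Omega)$ is $\mathbf W(\Omega)$. The functions of mean zero in $L^2(\Omega)$ form $L^2_0(\Omega)$. Set

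$$a(u,v)=\nu(\nabla u,\nabla v),\qquad b(v,q)=-(q,\operatorname{div}v),$$

and recall that $|b(v,q)|\le\|q\|\,\|\nabla v\|$ for $v\in\mathbf H^1_0(\Omega)$.

A subscript $T$ indicates integration over $(0,T)$, as in $(u,v)_T$, $\langle f,v\rangle_T$, $a_T(u,v)$, $b_T(v,q)$ and $\|v\|_T^2=(v,v)_T$. Throughout,

$$\sigma=\alpha^{-1/2},\qquad \|v\|_\sigma^2=a_T(v,v)+\sigma\|v\|_T^2,$$

$$\|v\|_{W(0,T)}=\|v\|_{L^\infty[0,T;\mathbf L^2(\Omega)]}+\|v\|_{L^2[0,T;\mathbf H^1(\Omega)]}.$$

### 2.2. The optimality system

The data are $y_0\in\mathbf W(\Omega)$, $f\in L^2[0,T;\mathbf H^{-1}(\Omega)]$ and $y_d\in L^2[0,T;\mathbf L^2(\Omega)]$. The optimal control is $\bar g=-\bar\mu/\alpha$, where $\bar\mu$ is the adjoint velocity.

As in [3, Theorem 4.8], we assume that the optimality system has a solution with $\bar y,\bar\mu\in L^2[0,T;\mathbf V(\Omega)]$ and pressures $\bar p,\bar\phi\in L^2[0,T;L^2_0(\Omega)]$. The equations then place $\bar y_t$ and $\bar\mu_t$ in $L^2[0,T;\mathbf H^{-1}(\Omega)]$, so that $\bar y,\bar\mu\in C[0,T;\mathbf L^2(\Omega)]$ by [6, Section 5.9]. The system reads: for all $v\in L^2[0,T;\mathbf H^1_0(\Omega)]$,

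$$\begin{aligned}\langle\bar y_t,v\rangle_T+a_T(\bar y,v)+b_T(v,\bar p)&=\langle f,v\rangle_T-\sigma^2(\bar\mu,v)_T,&\bar y(0)&=y_0,\\ -\langle\bar\mu_t,v\rangle_T+a_T(\bar\mu,v)+b_T(v,\bar\phi)&=(\bar y-y_d,v)_T,&\bar\mu(T)&=0.\end{aligned}\tag{2.1}$$

Up to an integration by parts in time, this is [3, (2.6), (2.8), (2.9)].

## 3. The discrete optimal control problem

### 3.1. Preliminaries

Let $\mathbf Y_h\subset\mathbf H^1_0(\Omega)$ and $Q_h\subset L^2_0(\Omega)$ be any finite dimensional subspaces. Put

$$\mathbf U_h=\{v\in\mathbf Y_h: b(v,q)=0\ \ \forall q\in Q_h\},$$

and let $P_h$ be the $\mathbf L^2$ projection onto $\mathbf U_h$. Fix a degree $k\ge0$ and any partition $0=t^0<\dots<t^N=T$, with intervals $I_n=(t^{n-1},t^n]$. The spaces $\mathcal U_h$ and $\mathcal Q_h$ consist of the functions that are polynomials of degree at most $k$ on each $I_n$, with values in $\mathbf U_h$ and $Q_h$ respectively.

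The left and right limits of $v$ at $t^n$ are $v^n$ and $v^n_+$, and $[v^n]=v^n_+-v^n$. Functions in $\mathcal U_h$ are extended by zero, so that $v^0=v^N_+=0$. Their time derivatives are taken interval by interval.

For $v\in\mathcal U_h$ and $u\in\mathcal U_h+C[0,T;\mathbf L^2(\Omega)]$, the forward and backward discrete time derivatives are the forms

$$\begin{aligned}D(u,v)&=-\sum_{n=1}^N\Big(\int_{I_n}(u,v_t)\,dt+(u^n,[v^n])\Big),\\ D^*(u,v)&=\sum_{n=1}^N\Big(\int_{I_n}(u,v_t)\,dt+(u^{n-1}_+,[v^{n-1}])\Big).\end{aligned}\tag{3.1}$$

For $u,v\in\mathcal U_h$, integration by parts on each interval gives

$$D(u,v)=D^*(v,u)=\sum_{n=1}^N\Big(\int_{I_n}(u_t,v)\,dt+([u^{n-1}],v^{n-1}_+)\Big).\tag{3.2}$$

Averaging the two expressions for $D(u,u)$ yields

$$D(u,u)=\frac12\sum_{n=0}^N\|[u^n]\|^2\qquad\forall u\in\mathcal U_h.\tag{3.3}$$

### 3.2. The discrete optimality system

We use the scheme [3, (3.6)–(3.8)] with initial value $P_hy_0$. Its velocities lie in $\mathcal U_h$, its control is $\bar g_h=-\bar\mu_h/\alpha$, and its pressure terms vanish for test functions in $\mathcal U_h$. Summed over the time intervals, it states that $\bar y_h,\bar\mu_h\in\mathcal U_h$ satisfy, for all $v\in\mathcal U_h$,

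$$\begin{aligned}D(\bar y_h,v)+a_T(\bar y_h,v)&=(y_0,v^0_+)+\langle f,v\rangle_T-\sigma^2(\bar\mu_h,v)_T,\\ D^*(\bar\mu_h,v)+a_T(\bar\mu_h,v)&=(\bar y_h-y_d,v)_T.\end{aligned}\tag{3.4}$$

Integration by parts on each interval also gives

$$\langle\bar y_t,v\rangle_T=D(\bar y,v)-(y_0,v^0_+),\qquad-\langle\bar\mu_t,v\rangle_T=D^*(\bar\mu,v).$$

Subtracting (3.4) from (2.1), we find that the errors $e=\bar y-\bar y_h$ and $r=\bar\mu-\bar\mu_h$ satisfy, for all $v\in\mathcal U_h$,

$$\begin{aligned}D(e,v)+a_T(e,v)+b_T(v,\bar p)+\sigma^2(r,v)_T&=0,\\ D^*(r,v)+a_T(r,v)+b_T(v,\bar\phi)-(e,v)_T&=0.\end{aligned}\tag{3.5}$$

## 4. Symmetric error estimates

### 4.1. The projections and a bound at arbitrary times

**Definition 4.1.** *For $u\in C[0,T;\mathbf L^2(\Omega)]$, define $\Pi u,\Pi^*u\in\mathcal U_h$ as follows. On each $I_n$, the differences $u-\Pi u$ and $u-\Pi^*u$ are $L^2$ orthogonal to the $\mathbf U_h$-valued polynomials of degree less than $k$, and*

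$$(\Pi u)^n=P_hu(t^n),\qquad(\Pi^*u)^{n-1}_+=P_hu(t^{n-1}).$$

*The projection errors are $e_p=\bar y-\Pi\bar y$ and $r_p=\bar\mu-\Pi^*\bar\mu$.*

The orthogonality fixes the first $k$ Legendre coefficients, and the end value fixes the last. These are the standard dG projections, and $e_p,r_p$ are exactly the quantities in [3]. Indeed, the generalized projection used there for the state agrees with $\Pi$ on $C[0,T;\mathbf L^2(\Omega)]$. Every term in (3.1) vanishes on the corresponding projection error, so

$$D(e_p,v)=D^*(r_p,v)=0\qquad\forall v\in\mathcal U_h.\tag{4.1}$$

**Lemma 4.2.** *Let $u\in\mathcal U_h$ and $K\ge0$. Suppose that $|D(u,v)|\le K\|v\|_\sigma$ for all $v\in\mathcal U_h$, or that $|D(v,u)|\le K\|v\|_\sigma$ for all $v\in\mathcal U_h$. Then*

$$\|u\|^2_{L^\infty[0,T;\mathbf L^2(\Omega)]}\le C_kK\|u\|_\sigma,$$

*where $C_k$ depends only on $k$.*

*Proof.* The reflection $t\mapsto T-t$, applied to the functions and to the partition, exchanges $D$ and $D^*$. By (3.2), it is therefore enough to treat the first hypothesis.

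There is a constant $c_k$ such that every real polynomial $z$ of degree at most $k$ satisfies, for $s\in I_n$,

$$\begin{aligned}|z(s)|^2&\le c_k\Big(\tfrac12|z(t^n)|^2+\int_{I_n}(t-t^{n-1})|z_t|^2\,dt\Big),\\ \int_{I_n}|(t-t^{n-1})z_t|^2\,dt&\le c_k^2\int_{I_n}|z|^2\,dt.\end{aligned}\tag{4.2}$$

On $(0,1]$ this holds because each right side is the square of a norm on a finite dimensional space. Both inequalities are invariant under translation and dilation of the interval. By expansion in an orthonormal basis, they extend to $\mathbf U_h$-valued polynomials, with the same constant, for any inner product on $\mathbf U_h$.

Fix $n$ and consider the following two elements of $\mathcal U_h$, where $\chi$ denotes an indicator function:

$$v_1=\chi_{(0,t^n]}\,u,\qquad v_2=\chi_{I_n}\,(t-t^{n-1})u_t.$$

By (3.2) and (3.3), $D(u,v_1)=D(v_1,v_1)\ge\frac12\|u^n\|^2$. The right limits of $v_2$ vanish at all nodes, so (3.2) gives

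$$D(u,v_2)=\int_{I_n}(t-t^{n-1})\|u_t\|^2\,dt.$$

The second inequality in (4.2), for the inner product $a(\cdot,\cdot)+\sigma(\cdot,\cdot)$, gives $\|v_2\|_\sigma\le c_k\|u\|_\sigma$. The first, for the $\mathbf L^2$ inner product, now gives

$$\|u(s)\|^2\le c_kD(u,v_1+v_2)\le c_k(1+c_k)K\|u\|_\sigma\qquad\forall s\in I_n.\qquad∎$$

### 4.2. The symmetric estimate for the optimality system

**Theorem 4.3.** *Let $(\bar y,\bar p,\bar\mu,\bar\phi)$ solve (2.1) with the regularity stated in Section 2.2, and let $(\bar y_h,\bar\mu_h)$ solve (3.4). There is a constant $C$, depending only on $k$, $\nu$ and $\Omega$, such that for all $\alpha>0$ and all $q_h,\psi_h\in\mathcal Q_h$,*

$$\begin{aligned}\|e\|_{W(0,T)}+\alpha^{-1/2}\|r\|_{W(0,T)}\le{}&C(1+\alpha^{-1/4})\big(\|e_p\|_{W(0,T)}+\alpha^{-1/2}\|r_p\|_{W(0,T)}\big)\\&+C\big(\|\bar p-q_h\|_T+\alpha^{-1/2}\|\bar\phi-\psi_h\|_T\big).\end{aligned}\tag{4.3}$$

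*In particular, for $0<\alpha\le1$,*

$$\|e\|_{W(0,T)}+\|r\|_{W(0,T)}\le\frac{2C}{\alpha^{3/4}}\big(\|e_p\|_{W(0,T)}+\|r_p\|_{W(0,T)}+\|\bar p-q_h\|_T+\|\bar\phi-\psi_h\|_T\big).\tag{4.4}$$

*Proof. Step 1: The error equations.* Put $\xi=e-e_p$ and $\eta=\sigma(r-r_p)$, both of which lie in $\mathcal U_h$. Multiply the second equation of (3.5) by $\sigma$, and use (4.1) and (3.2). For all $v,w\in\mathcal U_h$ this gives

$$\begin{aligned}D(\xi,v)+a_T(\xi,v)+\sigma(\eta,v)_T&=F(v),\\ D(w,\eta)+a_T(\eta,w)-\sigma(\xi,w)_T&=G(w),\end{aligned}\tag{4.5}$$

where

$$\begin{aligned}F(v)&=-a_T(e_p,v)-b_T(v,\bar p)-\sigma^2(r_p,v)_T,\\ G(w)&=-\sigma a_T(r_p,w)-\sigma b_T(w,\bar\phi)+\sigma(e_p,w)_T.\end{aligned}$$

Since $b_T$ vanishes on $\mathcal U_h\times\mathcal Q_h$, we may replace $\bar p$ by $\bar p-q_h$ and $\bar\phi$ by $\bar\phi-\psi_h$. The Cauchy–Schwarz inequality then gives $|F(v)|\le E\|v\|_\sigma$ and $|G(w)|\le E\|w\|_\sigma$, with

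$$E=\|e_p\|_\sigma+\sigma\|r_p\|_\sigma+\nu^{-1/2}\big(\|\bar p-q_h\|_T+\sigma\|\bar\phi-\psi_h\|_T\big).$$

*Step 2: The bound in $L^2[0,T;\mathbf H^1(\Omega)]$.* Let $\mathcal B(\xi,\eta;v,w)$ be the sum of the two left sides of (4.5), and choose $v=\xi+\eta$ and $w=\eta-\xi$. Each of the terms $D(\xi,\eta)$, $a_T(\xi,\eta)$ and $\sigma(\xi,\eta)_T$ occurs once with each sign. Thus, for any pair $\xi,\eta\in\mathcal U_h$,

$$\mathcal B(\xi,\eta;\xi+\eta,\eta-\xi)=D(\xi,\xi)+D(\eta,\eta)+\|\xi\|_\sigma^2+\|\eta\|_\sigma^2.\tag{4.6}$$

Write $M^2=\|\xi\|_\sigma^2+\|\eta\|_\sigma^2$. By (3.3), (4.5) and the parallelogram law,

$$M^2\le F(\xi+\eta)+G(\eta-\xi)\le E\big(\|\xi+\eta\|_\sigma+\|\eta-\xi\|_\sigma\big)\le2EM.$$

Hence $M\le2E$.

*Step 3: The bound in $L^\infty[0,T;\mathbf L^2(\Omega)]$.* Returning to (4.5), we see that $|D(\xi,v)|$ and $|D(v,\eta)|$ are both at most

$$(E+\|\xi\|_\sigma+\|\eta\|_\sigma)\|v\|_\sigma\le5E\|v\|_\sigma.$$

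By Lemma 4.2, the squares of the $L^\infty[0,T;\mathbf L^2(\Omega)]$ norms of $\xi$ and $\eta$ are at most $10\,C_kE^2$. Together with Step 2 and Poincaré's inequality, this gives

$$\|\xi\|_{W(0,T)}+\|\eta\|_{W(0,T)}\le C(k,\Omega)(1+\nu^{-1/2})E.$$

Now $e=e_p+\xi$ and $\sigma r=\sigma r_p+\eta$, while $\|u\|_\sigma\le(\nu^{1/2}+\sigma^{1/2})\|u\|_{W(0,T)}$. This proves (4.3). If $\alpha\le1$, then $\sigma\ge1$ and (4.4) follows. ∎

**Remark 4.4.** Taking $\psi_h=q_h$ in (4.4) and using $\alpha^{-3/4}\le\alpha^{-3/2}$ gives [3, Theorem 4.8]. An upper bound on $\alpha$ is implicit in that statement, whose factor $\alpha^{-3/2}$ tends to zero as $\alpha\to\infty$. By (4.3), any bound $\alpha\le\alpha_0$ may replace $\alpha\le1$ at the cost of a constant depending on $\alpha_0$. The constant $C$ is independent of $T$ and is $\mathcal O(\nu^{-1})$ as $\nu\to0$. The proof uses no convexity of $\Omega$, no quasi-uniformity in space or time, and no discrete inf-sup condition. Such assumptions enter only when the projection errors are turned into rates.

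### 4.3. The estimate in $L^2[0,T;\mathbf L^2(\Omega)]$

The following supplement is not needed for Theorem 4.3. Let $R_h(u,\pi)\in\mathbf U_h$ be the stationary Stokes projection, defined by

$$a(u-R_h(u,\pi),v)+b(v,\pi)=0\qquad\forall v\in\mathbf U_h.$$

Set $e_s=\bar y-R_h(\bar y,\bar p)$ and $r_s=\bar\mu-R_h(\bar\mu,\bar\phi)$.

**Theorem 4.5.** *Under the hypotheses of Theorem 4.3, for all $\alpha>0$,*

$$\|e\|_T+\alpha^{-1/2}\|r\|_T\le4E_0,\qquad E_0=\|e_p\|_T+\|e_s\|_T+\alpha^{-1/2}\big(\|r_p\|_T+\|r_s\|_T\big).$$

*Proof.* Define $A_h:\mathbf U_h\to\mathbf U_h$ by $(A_hu,v)=a(u,v)$, and let $S=(A_h+\sigma)^{-1}$. Both $A_hS$ and $\sigma S$ are contractions in the $\mathbf L^2$ norm. Since $e_p-e_s$ and $r_p-r_s$ take values in $\mathbf U_h$, the definition of $R_h$ gives

$$\begin{aligned}F(Sv)&=-(e_p-e_s,A_hSv)_T-\sigma(r_p,\sigma Sv)_T,\\ G(Sw)&=-\sigma(r_p-r_s,A_hSw)_T+(e_p,\sigma Sw)_T.\end{aligned}$$

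Hence $|F(Sv)|\le E_0\|v\|_T$ and $|G(Sw)|\le E_0\|w\|_T$.

The operator $S^{1/2}$ is independent of time and symmetric for both $(\cdot,\cdot)$ and $a$. Therefore

$$\mathcal B(\xi,\eta;Sv,Sw)=\mathcal B(S^{1/2}\xi,S^{1/2}\eta;S^{1/2}v,S^{1/2}w).$$

Moreover, $\|S^{1/2}u\|_\sigma=\|u\|_T$. Applying (4.6) to the pair $S^{1/2}\xi,S^{1/2}\eta$, and then (3.3) and (4.5), we obtain

$$\|\xi\|_T^2+\|\eta\|_T^2\le F(S(\xi+\eta))+G(S(\eta-\xi))\le2E_0\big(\|\xi\|_T^2+\|\eta\|_T^2\big)^{1/2}.$$

Thus $\|\xi\|_T+\|\eta\|_T\le2\sqrt2\,E_0$, and the triangle inequality completes the proof. ∎

**Remark 4.6.** Assume in addition that the steady Stokes problem is $\mathbf H^2\times H^1$ regular, that $(\mathbf Y_h,Q_h)$ is uniformly inf-sup stable, and that this pair approximates $\mathbf H^2\times H^1$ functions to order $h$ in $\mathbf H^1\times L^2$. The classical stationary estimate [8, Chapter II, Section 1] then states that

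$$\|u-R_h(u,\pi)\|\le Ch\big(\|u-v\|_{\mathbf H^1(\Omega)}+\|\pi-q\|\big)$$

for $u\in\mathbf V(\Omega)$, $\pi\in L^2_0(\Omega)$, $v\in\mathbf Y_h$ and $q\in Q_h$. Consequently

$$\|e_s\|_T\le Ch\big(\|e_p\|_{L^2[0,T;\mathbf H^1(\Omega)]}+\|\bar p-q_h\|_T\big),$$

and likewise for $r_s$. For $\alpha\le1$, Theorem 4.5 then gives bounds of the form of [3, Theorem 4.9], with the factor $h$ in front of the $\mathbf H^1$ and pressure terms. The statement in [3] displays $\tau^{1/2}$ in that place, where $\tau$ is the largest time step, and the duality argument given there produces $h+\tau^{1/2}$.
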